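# Lower bounds on the number of data passes for SVM and logistic regression with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical lower bounds for variance-reduced methods hide the losses behind an oracle, although a training algorithm sees every instance in full. We prove lower bounds for algorithms that see whole instances and may compute anything from them. The algorithm keeps $S$ bits between reads. It reads the $n$ instances in stored random order, in freshly reshuffled order, or by uniform sampling.

Consider the squared-hinge SVM with regularisation weight $1/\kappa\le 1/72$ and accuracy $\zeta\le(8\kappa)^{-2}$, and put $T=\ln(1/\zeta)/\ln(1+\sqrt{n/\kappa})$. Then $\Omega(T)$ passes are necessary, provided that $T$ exceeds a constant, $S\le c\sqrt n/T^9$, and the dimension is at least $CT(1+\kappa/n)\ln n$. This matches the exact-arithmetic guarantees of SVRG and Katyusha up to a constant factor. For logistic regression at accuracy $1/n$, we obtain $\Omega(\sqrt{\kappa/n}/\ln n)$ passes under similar restrictions. When $n$ is large enough, the memory may be any polynomial in the dimension, so Newton, sketching and coreset methods are covered.

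| Symbols | Meanings |
|---|---|
| $n,\ p$ | the number of instances and the dimension |
| $z_i=y_ix_i$ | an instance multiplied by its label, with $\lVert z_i\rVert\le1$ |
| $\phi$ | the loss as a function of the margin |
| $\mu,\ \kappa$ | the regularisation weight, and $\kappa=1/\mu$ |
| $\omega,\ \omega_*,\ \zeta$ | a parameter, the minimiser, and the target accuracy |
| $S,\ P$ | the memory in bits and the number of passes |
| $X,\ T,\ N$ | a table of pointers, its depth and its width |
| $v_1,\dots,v_{T+1}$ | the path through the table |
| $K,\ B$ | the number of time slots in one pass and in the whole run |
| $E_k$ | the slots in which the $k$-th link of the path appears |
| $A_k,\ \rho$ | the group that hides this link, and its sampling rate |
| $\delta$ | the rate at which the blocks of $\omega_*$ decay |
| $c,\ C$ | small and large positive absolute constants |

Figure 1: The main symbols.

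## Symbol notations

Figure 1 collects the recurring symbols. We write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. Norms are Euclidean, and TV is the total variation distance. Entropy $H$, mutual information $I$ and the divergence KL use natural logarithms.

## Proofs

The training problem is

$$\min_{\omega\in\mathbb R^p}F(\omega),\qquad F(\omega)=\frac1n\sum_{i=1}^n\phi(z_i^{\mathrm T}\omega)+\frac\mu2\|\omega\|^2. \tag{1}$$

We place two restrictions on the algorithm.

**Assumption 1.** *The instances are stored in a uniformly random order and are read in passes. Before each pass, the algorithm selects one of three kinds:*

- *a stored pass, which follows the storage order;*
- *a reshuffled pass, which follows a fresh uniform permutation;*
- *a sampled pass, which reads $n$ independent uniform positions.*

*Each read reveals the storage position and the entire instance.*

**Assumption 2.** *Between reads, the algorithm keeps a state of $S\ge\log_2n$ bits. Its updates and choices are arbitrary functions of the state, the current read, the number of reads so far, and a random seed that is not charged to the memory. Its output is a function of the final state and the seed.*

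**Earlier work.** SVRG [2] alternates full gradients with sampled steps. SAMPLEVR [1] estimates the full gradient from sampled instances, aiming at a cost that is polylogarithmic in $1/\zeta$ and needs no full pass. This raises the question of how many passes can be saved by any use of the instances.

The oracle bounds [4, 5, 6] do not answer it, since they restrict what a read reveals or how it is used. The distinction matters: least squares is solved in one pass by storing $O(p^2)$ numbers. The memory bounds [7, 8, 9] concern memory below $p^2$. The bounds for SVM and logistic regression in [10, 11] concern one pass, and the bound for linear programming in [12] gives at most logarithmically many passes. We know of no earlier bound that reaches the variance-reduction rate with visible instances and memory above $p^2$.

Our proof encodes pointer chasing [13] in (1). The geometric chain comes from Nesterov's construction [14], and placing its links in unknown components is an idea used in [15]. Pointer problems under one fixed random partition were studied in [16], and memory bounds under independent sampling in [17, 18]. The difficulty here is that each pass can regroup the same data, so the passes do not divide the input among players. We deal with this by giving each link a random group of companions that always arrive together with it. Lemma 1, which is in the spirit of presampling [19], shows that a small memory cannot notice this change.

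**Lemma 1.** *Let $Y_1,\dots,Y_l$ be independent, and let $\Gamma_i$ be an event determined by $Y_i$, of probability $\pi_i\ge1/K$. Let $M$ be a function of these variables and of independent randomness, with at most $2^b$ values and with law $Q$. Fix $0<\rho<1/K$. For $D\subseteq[l]$, let $Q_D$ be the law of $M$ when the $Y_i$ remain independent but have the following densities relative to their original laws:*

$$\frac{\mathbf 1[\Gamma_i]}{\pi_i}\quad(i\in D),\qquad \frac{1-\rho\,\mathbf 1[\Gamma_i]/\pi_i}{1-\rho}\quad(i\notin D). \tag{2}$$

*If $D$ contains each index independently with probability $\rho$, then $\mathbb E\,\mathrm{TV}(Q_D,Q)\le\sqrt{\rho Kb}$.*

*Proof.* Draw the $Y_i$ from their original laws. Independently, put each $i$ in a set $R$ with probability $\rho/\pi_i\le\rho K$, and let $D=\{i\in R:\Gamma_i\text{ occurs}\}$. This set has the required law. By Bayes' rule, the conditional densities given $D$ are (2). Moreover,

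$$\begin{aligned}I(M;D)&\le I(M;Y_R\mid R)=\mathbb E_R\sum_{i\in R}I(M;Y_i\mid Y_{R\cap[i-1]})\\&\le\rho K\sum_{i=1}^lI(M;Y_i\mid Y_1,\dots,Y_{i-1})\le\rho Kb.\end{aligned}$$

The first inequality holds because $D$ is a function of $(R,Y_R)$ and $R$ is independent of $M$. For the second, the independence of the $Y_i$ means that conditioning on more of them can only increase each term. Pinsker's and Jensen's inequalities finish the proof. □

We now define the pointer problem. A table has *entries* $(k,v)\in[T]\times[N]$, with independent uniform values $X(k,v)\in[N]$. We call $k$ the *level* of the entry. The path is

$$v_1=1,\qquad v_{k+1}=X(k,v_k),$$

and the entry $(k,v_k)$ is called *link $k$*. The data set consists of the $NT$ records $(k,v,X(k,v))$ and of $n-NT\ge0$ fixed records.

**Theorem 1.** *Let $N\ge CT^{17}S^2$. Suppose that an algorithm satisfies Assumptions 1 and 2, makes $P\le T/600$ passes, and outputs a list of at most $N/100$ elements of $[N]$. Then the list contains $v_{T+1}$ with probability at most $1/10$. If only stored passes are used, $N\ge CT^7S$ suffices.*

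*Proof.* By averaging, we may fix the seed.

*Step 1: time slots.* Replace each pass by three passes, one of each kind, of which the algorithm ignores two. Skip this replacement if only stored passes are used. Realise each pass on the time interval $[0,1)$ as follows.

- Every record has an independent uniform *storage time*, used in all stored passes.
- In a reshuffled pass, every record gets a fresh uniform time.
- In a sampled pass, every record arrives according to an independent Poisson process of rate 2. The algorithm uses the first $n$ arrivals.

This reproduces Assumption 1 unless a sampled pass has fewer than $n$ arrivals, which has total probability at most $Pe^{-n/4}\le0.001$. With a read counter and the selected kind of pass added, the state has at most $s=3S$ bits.

Cut each pass into $K=100T^2$ equal *slots*. The total number of slots is $B\le3PK\le T^3/2$. From now on, "states" are the states at the ends of slots. Each is determined by the previous state and by the *contents* of the slot, meaning the ordered records with their storage positions.

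The *schedule* of a record consists of its storage time and all its arrival times. Schedules are independent, identically distributed, and independent of the table. A record appears in any given slot with probability at most $2/K$.

A *round* is either a whole reshuffled pass or one slot of a sampled pass. Different rounds use independent randomness. The *pattern* of an entry in a round is the set of slots of that round in which it appears. Put $\rho=1/(10^6T^{10}s)$. If only stored passes are used, there are no rounds, and we put $\rho=1$.

*Step 2: hiding each link in a group.* Let $G_0$ be the law just described. Let $E_k$ be the set of slots in which link $k$ appears, with $E_0=\emptyset$. The law $G_k$ is obtained from $G_{k-1}$ by generating the schedules of level $k$, together with a set $A_k\subseteq[N]$, in three stages.

(a) Draw from the original law the storage times of the level-$k$ entries and their arrivals inside the slots $E_{k-1}$. Call an entry *clean* if it appears in none of these slots. Divide the clean entries into at most $K$ *classes*, according to which of the $K$ subintervals contains the storage time.

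Under the original law conditioned on (a), the remaining arrivals are independent across entries and rounds. All clean entries have the same conditional law in each round, and each of their possible patterns has probability at least $1/K$. For a sampled slot, this uses $1-e^{-2/K}\ge1/K$.

(b) If link $k$ is clean, let $A_k$ contain $v_k$ and, independently with probability $\rho$, each other member of its class. Otherwise let $A_k=\{v_k\}$.

(c) Complete the schedule of link $k$ from its original conditional law. If it is clean, complete the schedules of the other members of its class using the densities (2), independently in each round. Here $D=A_k\setminus\{v_k\}$, and $\Gamma_u$ is the event that $u$ has the same pattern as link $k$. Complete all other schedules from their original conditional laws.

Under $G_k$, every member of $A_k$ appears in exactly the slots $E_k$. The schedules of links $1,\dots,k$ are still independent and have the original law. The values at levels $k,\dots,T$ are not used to generate any schedule or group.

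We also need a symmetry. Given the lower levels and $v_k=v$, consider the joint density of the level-$k$ schedules $\sigma$ and the set $A_k=A$, relative to the original law times counting measure. It has the form

$$\mathbf 1[v\in A]\;g(\sigma,A,E_{k-1}), \tag{3}$$

where $g$ does not depend on $v$. This is immediate for a singleton. A larger set $A$ must lie in one class $\mathcal C$, and its members must share a pattern in every round. Stage (b) contributes $\rho^{|A|-1}(1-\rho)^{|\mathcal C|-|A|}$. A round whose shared pattern has probability $\pi$ contributes $\pi^{-(|A|-1)}$, times the second factor of (2) for each member of $\mathcal C\setminus A$. None of these factors distinguishes one member of $A$ from another.

*Step 3: the change is barely visible.* Let $G_{k-1}^+$ be $G_{k-1}$ with $A_k$ drawn as in (b), but with no change to any schedule. Let $Z_k$ consist of the table, the sets $A_1,\dots,A_{k-1}$, all schedules outside level $k$, the outcome of (a), and the schedule of link $k$. The pair $(Z_k,A_k)$ has the same law under $G_k$ and $G_{k-1}^+$.

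Given this pair, both laws generate the states by successive transition kernels, and these agree on stored passes. Under $G_{k-1}^+$, the set $A_k$ is independent of the states given $Z_k$. For a round of $j$ slots, fix $Z_k$ and the entering state, and apply Lemma 1 with $M$ equal to the next $j$ states. The expected distance between the two kernels is at most $\sqrt{\rho Kjs}\le j\sqrt{\rho Ks}$.

Couple the two processes until they first differ, and sum over the rounds. The two laws of $(Z_k,A_k,\text{all states})$ are then within total variation distance

$$\epsilon=B\sqrt{\rho Ks}. \tag{4}$$

If there are no rounds, the laws coincide, and we take $\epsilon=0$.

*Step 4: the next pointer stays unpredictable.* Put $t_0=1$. Let $t_k$ be the first slot of $E_k$ that is at least $t_{k-1}$, or $B+1$ if there is none. Define:

- $\Pi_k$, the states at the ends of slots $1,\dots,t_k-1$;
- $Y_k=(X(k,u))_{u\in A_k}$;
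- $O_k$, consisting of all schedules, the sets $A_1,\dots,A_k$, and all table values except $Y_k$;
- $\mathcal Y_k$, the set of values of $Y_k$ that would produce the same $\Pi_k$ with $O_k$ unchanged.

Note that $O_k$ determines $v_k$ and $t_k$. Membership in $\mathcal Y_k$ only requires reproducing the transitions in the slots of $E_k$ before $t_k$, because $Y_k$ is read in no other slot before $t_k$.

Under $G_k$, the vector $Y_k$ is uniform given $O_k$. It is therefore uniform on $\mathcal Y_k$ given $(O_k,\Pi_k)$. Let $q_{k,u}$ be the law of coordinate $u$ under the uniform distribution on $\mathcal Y_k$, and put

$$h_{k,u}=\sum_{w:\ q_{k,u}(w)>2/N}q_{k,u}(w),\qquad \beta_k=\mathbb E_{G_k}h_{k,v_k}.$$

Thus $\beta_k$ is the $G_k$-probability that $q_{k,v_k}(v_{k+1})>2/N$. We have $\beta_1=0$, since $E_1$ has no slot before $t_1$. For every $k$, under $G_k$,

$$\begin{aligned}(\ln2-\tfrac12)\,\mathbb E\sum_{u\in A_k}h_{k,u}&\le\mathbb E\sum_{u\in A_k}\mathrm{KL}(q_{k,u}\,\|\,\mathrm{unif})\\&\le\mathbb E\ln\frac{N^{|A_k|}}{|\mathcal Y_k|}=H(\Pi_k\mid O_k)\le Bs\ln2.\end{aligned} \tag{5}$$

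The first inequality uses that $x\ln x-x+1$ is nonnegative, and is at least $(\ln2-\frac12)x$ for $x\ge2$. The second is subadditivity of entropy. In particular, $\mathbb E\sum_u h_{k,u}\le4Bs$.

Fix $k\ge2$. Write $q=q_{k-1,v_{k-1}}$ and $m=400T^4s$. Call an outcome *bad* if one of the following holds:

1. link $k$ is not clean;
2. $q(v_k)>2/N$;
3. link $k$ is clean and $q(A_k)<m/N$.

We first bound these events under $G_{k-1}^+$. The first has probability at most $B(2/K)^2$, since links $k-1$ and $k$ have independent schedules. The second has probability $\beta_{k-1}$. For the third, condition on $(O_{k-1},\Pi_{k-1})$. This fixes the classes, and $v_k$ has law $q$. The conditional probability is

$$\sum_{\mathcal C}\ \sum_{\emptyset\ne A\subseteq\mathcal C}q(A)\,\rho^{|A|-1}(1-\rho)^{|\mathcal C|-|A|}\,\mathbf 1[q(A)<m/N]\le\frac{Km}{\rho N}.$$

The variable $Z_k$ determines $t_{k-1}$ and the contents of all slots in $E_{k-1}$. Hence $q$ and the bad event are determined by $(Z_k,A_k,\text{all states})$. By (4),

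$$G_k(\text{bad})\le\beta_{k-1}+\frac{4B}{K^2}+\frac{Km}{\rho N}+\epsilon. \tag{6}$$

Now work under $G_k$ and condition on $V=(O_{k-1},\Pi_{k-1},A_k)$. By (3), the vector $Y_{k-1}$ is uniform on those elements of $\mathcal Y_{k-1}$ whose coordinate $v_{k-1}$ lies in $A_k$. Therefore

$$G_k(v_k=u\mid V)=\frac{q(u)}{q(A_k)}\qquad(u\in A_k). \tag{7}$$

The variable $V$ determines $E_k$ and whether link $k$ is clean. If the link is clean, $V$ also determines $\mathcal Y_k$, for two reasons. First, by the definition of $t_k$, all slots of $E_k$ before $t_k$ lie before $t_{k-1}$, so their transitions are recorded in $\Pi_{k-1}$. Second, these slots are outside $E_{k-1}$, so their contents do not involve $Y_{k-1}$.

Consequently, for a clean link, all the numbers $h_{k,u}$ are determined by $V$. For an outcome that is not bad, the ratio in (7) is at most $2/m$. With (5), this gives

$$\mathbb E_{G_k}\big[h_{k,v_k}\mathbf 1[\text{not bad}]\big]\le\frac2m\,\mathbb E_{G_k}\sum_{u\in A_k}h_{k,u}\le\frac{8Bs}m. \tag{8}$$

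Since $h_{k,v_k}\le1$, the sum of the bounds (6) and (8) is a bound on $\beta_k$. Summing this recursion over $k$ yields

$$\beta_T+T\epsilon\le\frac{4TB}{K^2}+\frac{TKm}{\rho N}+\frac{8TBs}m+2T\epsilon\le0.0002+0.01+0.01+0.01. \tag{9}$$

The bound on the second term requires $N\ge4\cdot10^6\,T^7s/\rho$. For either choice of $\rho$, this follows from the corresponding hypothesis on $N$.

*Step 5: the path is not finished in time.* Given the schedules of the earlier links, link $k$ appears in the $T^2$ slots starting at $t_{k-1}$ with probability at most $2T^2/K=0.02$. If $t_T\le B\le T^3/2$, this must happen for at least $T/2$ links. Markov's inequality gives $G_T(t_T\le B)\le0.04$.

If $t_T=B+1$, the output list is determined by $\Pi_T$. Its elements of $q_{T,v_T}$-probability at most $2/N$ have total probability at most $0.02$. The success probability under $G_T$ is therefore at most $0.06+\beta_T$.

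By Step 3, returning to $G_0$ costs at most $T\epsilon$. Adding (9) and the error from Step 1 gives a total below $1/10$. □

To turn a table into a training set, we represent pointers by nearly orthogonal vectors. The next fact is standard.

**Lemma 2.** *For $N\ge2$, $0<\chi<1$ and $r=\lfloor4\chi^{-2}\ln N\rfloor+1$, there are unit vectors $u_1,\dots,u_N\in\mathbb R^r$ with $|u_v^{\mathrm T}u_w|\le\chi$ whenever $v\ne w$.*

*Proof.* Choose independent uniform coordinates $\pm r^{-1/2}$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-r\chi^2/2}<2/N^2$. There are fewer than $N^2/2$ pairs. □

In both constructions below, the parameter space has one distinguished coordinate, with unit vector $e_0$, and $T+1$ blocks of dimension $r$. We write $u_v^{(k)}$ for $u_v$ placed in block $k$. Any further coordinates of the instances are zero.

We take $N=\lfloor n/(2T)\rfloor-1$. Each table entry becomes one instance. There is also one starting instance, and the remaining $n_0\ge n/2$ instances are identical padding. The *memory condition* is

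$$n\ge CT^{18}S^2,\qquad\text{or}\qquad n\ge CT^8S\ \text{ if only stored passes are used}. \tag{10}$$

It implies $N\ge n/(4T)$ and the hypothesis of Theorem 1.

**Theorem 2.** *Let $\phi(a)=\frac12(1-a)_+^2$ and $\kappa\ge72$. Let $T\ge1$ be an integer such that*

$$T+1\le\frac{\ln\big(1/(8\kappa\zeta)\big)}{4\,\mathrm{arsinh}\sqrt{2n/\kappa}}. \tag{11}$$

*Suppose that (10) holds and $p\ge CT(1+\kappa/n)\ln n$. For every algorithm that satisfies Assumptions 1 and 2 and makes at most $T/600$ passes, there is a training set on which its output satisfies $F(\omega)-F(\omega_*)\le\zeta$ with probability at most $1/10$.*

*Proof.* Define $\delta\in(0,1)$ by

$$n\mu=\frac{(1-\delta)^2}{8\delta}. \tag{12}$$

Then $\ln(1/\delta)=2\,\mathrm{arsinh}\sqrt{2n/\kappa}$, so (11) says that $\zeta\le\delta^{2T+2}/(8\kappa)$.

Apply Lemma 2 with $\chi=(1-\delta)/4$. Since $1/(1-\delta)\le1+\sqrt{\kappa/(8n)}$, the blocks fit in dimension $p$. Put $\theta_k=(1-\delta)\delta^k/2$ for $0\le k\le T$. Put $\xi_k=1$ for $k<T$, and $\xi_T=\sqrt{1-\delta}$. The instances are

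$$\begin{aligned}z_{k,v}&=\frac12\Big(\frac{2+\theta_k}3\,e_0-u_v^{(k)}+\xi_k\,u_{X(k,v)}^{(k+1)}\Big),\\ z_{\rm start}&=\frac12\Big(\frac{2-\delta-\theta_0}3\,e_0+u_1^{(1)}\Big),\qquad z_{\rm pad}=b\,e_0,\end{aligned}$$

where $b\in[-1,1/6]$ is chosen below. All have norm at most 1. We claim that

$$\omega_*=3e_0+\sum_{k=1}^T\delta^ku_{v_k}^{(k)}+\frac{\delta^{T+1}}{\xi_T}\,u_{v_{T+1}}^{(T+1)}. \tag{13}$$

By strong convexity, it suffices to verify

$$n\mu\,\omega_*=\sum_{i=1}^n(1-z_i^{\mathrm T}\omega_*)_+\,z_i. \tag{14}$$

At the point (13), the residuals are

$$1-z_{k,v}^{\mathrm T}\omega_*=\frac12\Big(\delta^k\,u_v^{\mathrm T}u_{v_k}-\delta^{k+1}\,u_{X(k,v)}^{\mathrm T}u_{v_{k+1}}-\theta_k\Big).$$

For $v=v_k$, the residual equals $\theta_k/2$. For $v\ne v_k$, it is at most $(2\chi\delta^k-\theta_k)/2=0$, so entries off the path do not contribute to (14). The starting instance has residual $\theta_0/2$.

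In block $k\le T$, the right side of (14) is $u_{v_k}$ multiplied by

$$\frac{\theta_{k-1}-\theta_k}4=\frac{(1-\delta)^2\delta^{k-1}}8=n\mu\,\delta^k.$$

In block $T+1$, the coefficient is $\xi_T\theta_T/4=n\mu\,\delta^{T+1}/\xi_T$. Both identities use (12).

In the coordinate $e_0$, the links and the starting instance contribute a number $a$ that does not depend on the table. It satisfies $0\le a\le\sum_k\theta_k/4\le1/8$. We need

$$n_0\,b(1-3b)=3n\mu-a.$$

The right side lies in $[-1/8,n/24]$, because $\kappa\ge72$. As $b$ ranges over $[-1,1/6]$, the left side takes every value in $[-4n_0,n_0/12]$. A suitable $b$ therefore exists and does not depend on the table. This proves (13).

If $F(\omega)-F(\omega_*)\le\zeta$, strong convexity gives

$$\|\omega-\omega_*\|\le\sqrt{2\kappa\zeta}\le\delta^{T+1}/2.$$

The $N$ possible last blocks of $\omega_*$ are at mutual distance at least $\sqrt{3/2}\,\delta^{T+1}$. Hence the one nearest to the last block of $\omega$ identifies $v_{T+1}$.

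Each instance is a fixed function of one record. The optimisation algorithm thus yields a pointer algorithm with the same passes and memory. By Theorem 1, its success probability averaged over tables is at most $1/10$. Some table therefore has success probability at most $1/10$. □

**Comparison with variance reduction.** Suppose $\zeta\le(8\kappa)^{-2}$. The right side of (11) is then within constant factors of

$$\frac{\ln(1/\zeta)}{\ln(1+\sqrt{n/\kappa})}\asymp\begin{cases}\sqrt{\kappa/n}\,\ln(1/\zeta),&\kappa\ge n,\\[4pt]\dfrac{\ln(1/\zeta)}{1+\ln(n/\kappa)},&\kappa\le n.\end{cases}$$

Up to constant factors and one additional pass, the first count is attained by Katyusha [3] and the second by SVRG [4]. Both methods use only stored and sampled passes, and both keep $O(p)$ numbers. Their guarantees are stated in exact arithmetic, and we do not analyse their rounding errors.

For example, take $\mu=1/n$ and $\zeta=n^{-3}$. For large $n$, Theorem 2 requires $\Omega(\ln n)$ passes in dimension $O(\ln^2n)$, even with $n^{0.49}$ bits of memory.

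The last theorem needs only accuracy $1/n$. It applies to the logistic loss $\ln(1+e^{-a})$, the hinge loss and the squared hinge loss.

**Theorem 3.** *Let $\phi\ge0$ be convex and nonincreasing, with $\phi(1/2)\ge1/8$ and $\phi(a)\le e^{-a}$ for $a\ge1$. Put*

$$T=\Big\lfloor\frac{\sqrt{\kappa/(1440n)}}{\ln n}\Big\rfloor.$$

*Suppose that $T\ge600$, that (10) holds, and that $p\ge CT^3\ln^5n$. For every algorithm that satisfies Assumptions 1 and 2 and makes at most $T/600$ passes, there is a training set on which its output satisfies $F(\omega)-F(\omega_*)\le1/n$ with probability at most $1/10$.*

*Proof.* The definition of $T$ gives $1440\,nT^2\ln^2n\le\kappa\le1500\,nT^2\ln^2n$. Apply Lemma 2 with $\chi=1/(600T\ln^2n)$, and take

$$z_{k,v}=\frac12\Big(\frac{e_0}T-u_v^{(k)}+u_{X(k,v)}^{(k+1)}\Big),\qquad z_{\rm start}=\frac12\big(u_1^{(1)}-e_0\big),\qquad z_{\rm pad}=e_0.$$

Consider the comparison point

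$$\bar\omega=4T\ln n\,\Big(e_0+2\sum_{k=1}^{T+1}u_{v_k}^{(k)}\Big).$$

Each link has margin $2\ln n$. Every other table instance has margin at least $2T\ln n\,(1/T-4\chi)\ge\ln n$. The starting and padding instances have larger margins. Also, $\|\bar\omega\|^2\le144T^3\ln^2n$. Any $\omega$ with $F(\omega)-F(\omega_*)\le1/n$ therefore satisfies

$$nF(\omega)\le nF(\bar\omega)+1\le2+\frac T{20}\le\frac T{10},\qquad\|\omega\|^2\le2\kappa F(\omega)\le300T^3\ln^2n. \tag{15}$$

By (15), the average loss of the starting instance and the $T$ links is below $1/8$. By Jensen's inequality, their average margin exceeds $1/2$. These $T+1$ instances sum to $\frac12u_{v_{T+1}}^{(T+1)}$. It follows that $v_{T+1}$ belongs to

$$J=\{w\in[N]:\ \omega^{\mathrm T}u_w^{(T+1)}>T\}.$$

This list is short, because

$$|J|^2T^2\le\|\omega\|^2\Big\|\sum_{w\in J}u_w\Big\|^2\le300T^3\ln^2n\,\big(|J|+\chi|J|^2\big).$$

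The first inequality is Cauchy–Schwarz, and the second uses (15) and Lemma 2. Rearranging gives $|J|\le600T\ln^2n$, which is at most $N/100$ by (10).

Let the pointer algorithm output $J$ if $|J|\le N/100$, and the empty list otherwise. Theorem 1 and averaging over tables complete the proof. □

For logistic regression, Theorem 3 is within a factor $O(\ln^2n)$ of Katyusha's pass count. It also gives a bound in terms of the dimension. Fix any exponent $a$, allow $S=p^a$ bits, and let $n$ be a sufficiently large power of $p$. For a suitable $\mu$, accuracy $1/n$ then requires $\Omega_a(p^{1/3}/\ln^{5/3}p)$ passes. Under Assumptions 1 and 2, no method solves all regularised logistic regression problems to this accuracy with memory polynomial in $p$ and a polylogarithmic number of passes.

Two restrictions remain. The theorems do not cover algorithms that choose which position to read or that rewrite the stored data. When reshuffled or sampled passes are allowed, they also leave open memory between roughly $\sqrt n$ and $n$.
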